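# The Query Complexity of Noise Stability Optimization: Matching Bounds for All First-Order Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise injection trains a model on the perturbed loss $F(W)=\mathbb E f(W+U)$, which approximately adds the trace of the Hessian to $f$. An algorithm sees only $f$, but it may pair, reuse, or adaptively choose its perturbations. We determine how much this freedom helps in finding a point with $\mathbb E\|\nabla F\|^2\le\epsilon^2$. Suppose that $\nabla f$ is $C$-Lipschitz, that $F(0)-\inf F\le\Delta$, and that stochastic gradients have variance at most $\sigma^2$. Let $U$ have i.i.d. symmetric coordinates with a finite sixth moment, such as Gaussians, and let $\mathbb E\|U\|^2=H$. For $\epsilon\le c\sqrt{C\Delta}$, the optimal number of queries, in the worst case over the dimension, is
$$\Theta\Big(\frac{C\Delta}{\epsilon^2}+\frac{C\Delta\sigma^2}{\epsilon^4}+\frac{C^2\Delta\sqrt H}{\epsilon^3}+\frac{C^2H}{\epsilon^2}\Big).$$

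The main result is the lower bound for the last two terms. It holds for every randomized algorithm, even with exact values and gradients of $f$ at points of its choice. The hard function forces the algorithm to solve a sequence of trace estimation problems. If the Hessian is also $\rho$-Lipschitz, gradients are exact, and $\epsilon$ is small enough, the complexity is given by the last two terms with $C$ replaced by $\min\{C,\rho\sqrt H\}$. A variance-reduced form of two-point noise injection attains both bounds.

## 1 Introduction

Adding noise to the weights is a simple way to steer training toward flat regions of a loss surface. Given a loss $f:\mathbb R^d\to\mathbb R$ and a mean-zero distribution $\mathcal P$, one minimizes
$$F(W)=\mathbb E_{U\sim\mathcal P}\,f(W+U).\tag{1}$$
For isotropic noise, the leading term of $F-f$ is proportional to $\operatorname{Tr}[\nabla^2f]$. Zhang, Li, and Ju (2024) minimize (1) with noise stability optimization (NSO), which averages the gradients at $W+U$ and $W-U$. In the notation of the abstract, they show that NSO finds an $\epsilon$-stationary point of $F$ within
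$$O\Big(\frac{C\Delta}{\epsilon^2}+\frac{C\Delta(\sigma^2+C^2H)}{\epsilon^4}\Big)\tag{2}$$
queries. They also give a lower bound for NSO that matches the term in $\sigma^2$, and they ask whether faster noise injection algorithms exist.

Their lower bound does not involve $H$, and it vanishes when gradients are exact. Thus the cost of the noise injection itself was left open. General lower bounds for stochastic optimization do not settle it either, because $U$ is not noise imposed by an adversary. The algorithm picks $U$, and every sample is a translate of one smooth function. Pairing $U$ with $-U$ already cancels the first-order term. A more elaborate design might cancel enough further terms to make $F$ as easy to optimize as $f$.

We show that no design does this in high dimensions. With exact gradients and the other parameters fixed, a stationary point of $f$ costs $\Theta(\epsilon^{-2})$ queries, while a stationary point of $F$ costs $\Theta(\epsilon^{-3})$. The exponent in (2) can therefore be improved from four to three, and no further.

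**Table 1.** Query bounds when $\nabla f$ is $C$-Lipschitz and $\epsilon\le c\sqrt{C\Delta}$. Constants and the common term $C\Delta/\epsilon^2$ are omitted. The lower bounds require a large dimension.

| Result | Applies to | Cost of gradient noise | Cost of noise injection |
|---|---|---|---|
| Zhang et al. (2024), upper | NSO | $C\Delta\sigma^2/\epsilon^4$ | $C^3\Delta H/\epsilon^4$ |
| Zhang et al. (2024), lower | NSO, restricted step sizes | $C\Delta\sigma^2/\epsilon^4$ | none |
| Arjevani et al. (2023), lower | all algorithms | $C\Delta\sigma^2/\epsilon^4$ | none |
| This paper, upper and lower | all algorithms | $C\Delta\sigma^2/\epsilon^4$ | $C^2\Delta\sqrt H/\epsilon^3+C^2H/\epsilon^2$ |

In summary, we make three contributions. First, we prove a lower bound for (1) against all randomized first-order algorithms, with no loss of logarithmic factors. Second, we match it by combining the two-point estimate with known variance reduction techniques. Third, we extend both bounds to losses with a Lipschitz Hessian. For exact gradients and small $\epsilon$, this shows that two-point estimates already achieve the optimal dependence on the noise level.

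**Organization.** Section 2 gives the setup and the algorithm. Section 3 presents the lower bound. Section 4 discusses related work, and Section 5 states the limitations. The proofs are in Appendices A and B.

## 2 Our Approach

### 2.1 Setup and a Motivating Example

Fix a symmetric random variable $\xi$ with variance one and a finite sixth moment, and let $\nu=\mathbb E\xi^4$. The perturbation is
$$U=\sqrt{H/d}\,(\xi_1,\dots,\xi_d),$$
where the $\xi_i$ are independent copies of $\xi$. This covers Gaussian, Laplace, uniform, and random-sign noise.

A loss $f$ is *admissible* if $\nabla f$ is $C$-Lipschitz, $\nabla^2f$ is $\rho$-Lipschitz in operator norm, and $F(0)-\inf F\le\Delta$. The value $\rho=\infty$ means that no assumption is made on the Hessian. We write
$$\Lambda=\min\{C,\rho\sqrt H\}.$$

A *query* at $W$ returns $f(W)$ and an unbiased estimate $g(W)$ of $\nabla f(W)$. The estimate has variance at most $\sigma^2$ and uses fresh randomness. The query is *exact* if $g=\nabla f$. An algorithm knows $\mathcal P$ and all parameters, and it may query arbitrary points adaptively.

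Let $\mathsf Q(\epsilon)$ be the least number of queries with which, in every dimension, some randomized algorithm returns $\hat W$ with $\mathbb E\|\nabla F(\hat W)\|^2\le\epsilon^2$ for all admissible losses and oracles.

To see where the difficulty lies, split the weights as $W=(y,q)$ and consider the cubic
$$p(y,q)=\sum_a y_a\,q^\top M_aq,$$
with symmetric matrices $M_a$. Then
$$\mathbb E\,p(W+U)=p(W)+\frac Hd\sum_a y_a\operatorname{Tr}[M_a].\tag{3}$$
The second term is exactly the Hessian penalty $\frac H{2d}\operatorname{Tr}[\nabla^2p]$. Its gradient is a vector of traces. However, a query to $p$ reveals at most the products $M_aq$ for one vector $q$. Following the gradient of the penalty thus requires trace estimation. Indeed, the two-point estimate of the $y$-gradient at the origin is the estimator of Hutchinson (1989).

### 2.2 Description of the Algorithm

Let $\hat g(W,U)=\frac12\big(g(W+U)+g(W-U)\big)$ be the two-point estimate. The algorithm applies the same perturbation at two iterates and uses the difference to update an earlier estimate. These updates are arranged in a binary tree, which limits the accumulation of oracle noise.

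Let $J\ge0$ be the least integer with $2^J\ge C\sqrt H/\epsilon$. For $0\le j<J$, set
$$B=\Big\lceil\frac{4(\nu\Lambda^2H+\sigma^2)}{\epsilon^2}\Big\rceil,\qquad B_j=\Big\lceil\frac{2\Lambda^2}{C^2}\,4^j2^{(J-j)/2}+\frac{14\sigma^2}{\epsilon^2}\,2^{j/2}\Big\rceil.$$

> **Algorithm 1. Two-point noise injection with reused perturbations**
>
> Set $W_0=0$, $\eta=1/(2C)$, and $T=\lceil8C\Delta/\epsilon^2\rceil$. For $t=0,\dots,T-1$:
>
> 1. If $2^J$ divides $t$, let $D_t$ be the average of $B$ independent samples of $\hat g(W_t,U)$.
> 2. Otherwise, let $2^j$ be the largest power of two dividing $t$. Let $D_t$ be $D_{t-2^j}$ plus the average of $B_j$ independent samples of $\hat g(W_t,U)-\hat g(W_{t-2^j},U)$.
> 3. Set $W_{t+1}=W_t-\eta D_t$.
>
> Return a uniformly random iterate among $W_0,\dots,W_{T-1}$.

**Proposition 2.1.** *Let $\epsilon\le\sqrt{C\Delta}$. For every admissible loss, Algorithm 1 achieves $\mathbb E\|\nabla F(\hat W)\|^2\le\epsilon^2$ with*
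$$O\Big(\frac{C\Delta}{\epsilon^2}+\frac{C\Delta\sigma^2}{\epsilon^4}+\frac{\Lambda^2\Delta\sqrt H}{\epsilon^3}+\frac{\Lambda^2H}{\epsilon^2}\Big)$$
*queries. The implied constant depends only on $\nu$.*

The pairing of $U$ with $-U$ is what lets the last term depend on $\Lambda$ rather than on $C$. The proof is in Appendix A.

## 3 Lower Bounds

We now show that the two terms involving $H$ are unavoidable.

**Theorem 3.1.** *There is an absolute constant $c>0$, and a constant $K_\xi$ depending only on the law of $\xi$, such that the following holds. Let $\epsilon\le c\min\{\Lambda\sqrt H,\sqrt{\Lambda\Delta}\}$, put*
$$Q=\frac{\Lambda^2\Delta\sqrt H}{\epsilon^3}+\frac{\Lambda^2H}{\epsilon^2},$$
*and let $d\ge K_\xi Q^3$. For every randomized algorithm that makes at most $cQ$ exact queries, there is an admissible $f\in\mathcal C^3(\mathbb R^d)$ such that*
$$\Pr\big[\|\nabla F(\hat W)\|>2\epsilon\big]\ge\tfrac34.$$

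**Corollary 3.2.** *There is an absolute constant $c>0$ such that the following hold, with implied constants depending only on $\nu$.*

*(a) If $\rho=\infty$ and $\epsilon\le c\sqrt{C\Delta}$, then*
$$\mathsf Q(\epsilon)=\Theta\Big(\frac{C\Delta}{\epsilon^2}+\frac{C\Delta\sigma^2}{\epsilon^4}+\frac{C^2\Delta\sqrt H}{\epsilon^3}+\frac{C^2H}{\epsilon^2}\Big).$$

*(b) If $\sigma=0$ and $\epsilon\le c\min\{\Lambda^2\sqrt H/C,\sqrt{\Lambda\Delta}\}$, then*
$$\mathsf Q(\epsilon)=\Theta\Big(\frac{\Lambda^2\Delta\sqrt H}{\epsilon^3}+\frac{\Lambda^2H}{\epsilon^2}\Big).$$

**Proof sketch.** Normalize $H$ and the smoothness constants to be of order one. In (3), take each $M_a$ to be a Gaussian matrix minus a small multiple of the identity. Choose these multiples so that the penalty pulls $y$ toward a hidden unit vector $u$ with force $\tau\asymp\epsilon$. Learning $u$ to constant correlation then takes $\Omega(\tau^{-2})$ queries, while moving $y$ to $u$ lowers $F$ by only $O(\tau)$. We would like to repeat this $L\asymp\Delta/\tau$ times.

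The usual chain constructions do not achieve this. If each stage has its own block of coordinates, it receives only a $1/L$ share of the injected variance, and its traces become easier to estimate. If the hidden directions accumulate in one block, that block must admit points of norm $\sqrt L$. A correlation of order $L^{-1/2}$ then suffices to jump ahead.

We instead reuse one bounded, high-dimensional block $(y,q)$ in every stage, and record progress in separate low-dimensional blocks. Once $y$ is close to the current direction $u_k$, the gradient reveals a random key $v_k$. Entering this key in the $k$-th small block switches off the $k$-th cubic and switches on the next one. The switch has bounded derivatives independently of $L$. Finally, a quadratic term pins $q$ near zero at every near-stationary point. There the cubic is negligible, and only its Hessian penalty acts.

**Remark 3.3.** The algorithm may use its queries in any way. The theorem therefore covers antithetic and higher-order cubature rules, control variates, noise schedules, momentum, and methods that use function values.

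## 4 Discussions and Related Work

Objective (1) is the randomized smoothing studied by Duchi et al. (2012). Orvieto et al. (2023) and Zhang et al. (2024) analyze its effect as a regularizer. Ahn et al. (2024) bound the number of perturbed gradient steps needed to find a flat minimum, under a different notion of solution.

The technique of revealing hidden directions one at a time follows Carmon et al. (2020). Drori and Shamir (2020) give lower bounds for SGD, on which the lower bound of Zhang et al. is built. The closest result to ours is that of Arjevani et al. (2023). They prove an $\epsilon^{-3}$ lower bound for mean-square smooth stochastic gradients. Their construction designs the sample gradients freely, whereas ours must all be shifts of a single exact gradient field. To our knowledge, no lower bound beyond the noiseless $C\Delta/\epsilon^2$ was known for (1) with a smooth loss and unrestricted exact queries.

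Kornowski (2026) proves tight lower bounds for zero-respecting algorithms that seek Goldstein stationary points of nonsmooth functions with exact gradients. That route cannot give Theorem 3.1. For a smooth loss, gradient descent finds such a point in $O(C\Delta/\epsilon^2)$ steps.

Our single-stage argument builds on lower bounds for trace estimation (Wimmer et al., 2014; Meyer et al., 2021). It also uses the standard conditioning of a Gaussian matrix on adaptive matrix-vector products (Simchowitz et al., 2018). The new steps are to realize trace estimation inside a Hessian penalty and to compose many instances without diluting the isotropic noise.

Algorithm 1 adapts known ideas. For $\sigma=0$ and $\rho=\infty$, its rate already follows from recursive variance reduction (Nguyen et al., 2017; Fang et al., 2018), which Chen et al. (2023) applied to smoothed objectives. Nested and tree-structured estimates appear in Zhou et al. (2018) and Asi et al. (2021). Arjevani et al. (2020) obtain $\epsilon^{-3}$ rates governed by the variance of a stochastic Hessian, which is the role that $\Lambda$ plays here.

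## 5 Conclusion and Limitations

For losses with a Lipschitz gradient, we have determined the dimension-free query complexity of noise stability optimization up to constants. Reusing perturbations lowers the cost of noise injection from $\epsilon^{-4}$ to $\epsilon^{-3}$. No other choice of query points lowers it further.

**Limitations.** The lower bound needs a dimension that is polynomial in the query budget, and it does not determine the complexity in a fixed dimension. It concerns first-order queries and does not cover direct access to Hessians or third derivatives. The hard function is a worst-case construction rather than a neural network. For finite $\rho$, we claim matching bounds only in the regime of Corollary 3.2(b).

## A Omitted Proofs from Section 2

*Proof of Proposition 2.1.* Let $\bar g(W,U)=\frac12(\nabla f(W+U)+\nabla f(W-U))$. By symmetry, its mean is $\nabla F(W)$. Smoothness gives
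$$\|\bar g(W,U)-\nabla f(W)\|\le\min\{C\|U\|,\ \rho\|U\|^2/2\}.$$
Since $\mathbb E\|U\|^4\le\nu H^2$, the variance of $\hat g(W,U)$ is at most $\nu\Lambda^2H+\sigma^2$.

The vector $\bar g(W,U)-\bar g(W',U)$ has norm at most $C\|W-W'\|$. It is also within $\rho\|U\|\|W-W'\|$ of $\nabla f(W)-\nabla f(W')$. Hence the variance of $\hat g(W,U)-\hat g(W',U)$ is at most $\Lambda^2\|W-W'\|^2+\sigma^2$.

Let $r_t=D_t-\nabla F(W_t)$, and let $z_s$ be the error of the average computed at step $s$. Each $z_s$ has mean zero given the past, so these errors are orthogonal. Unrolling the recursion writes $r_t$ as one error from line 1, with second moment at most $\epsilon^2/4$, plus errors from line 2.

Say that step $s$ has level $j$ if it runs line 2 with exponent $j$. Its error appears in $r_t$ exactly when $s\le t<s+2^j$, and
$$\mathbb E\|z_s\|^2\le\frac1{B_j}\Big(\Lambda^2\eta^22^j\sum_{i=s-2^j}^{s-1}\mathbb E\|D_i\|^2+\sigma^2\Big).$$
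There are at most $T/2^j$ steps of level $j$, and their summation intervals are disjoint. Our batch sizes satisfy $\sum_j\sigma^2/B_j\le\epsilon^2/4$ and $\sum_j\Lambda^2\eta^24^j/B_j\le1/2$. Therefore
$$\sum_{t<T}\mathbb E\|r_t\|^2\le\frac{T\epsilon^2}2+\frac12\sum_{t<T}\mathbb E\|D_t\|^2.\tag{4}$$

Since $\nabla F$ is $C$-Lipschitz and $C\eta=1/2$,
$$F(W_{t+1})\le F(W_t)-\frac\eta2\Big(\|\nabla F(W_t)\|^2-\|r_t\|^2+\frac12\|D_t\|^2\Big).$$
Summing and using (4) gives $\sum_{t<T}\mathbb E\|\nabla F(W_t)\|^2\le4C\Delta+T\epsilon^2/2\le T\epsilon^2$.

The number of queries is at most
$$2B\Big(1+\frac T{2^J}\Big)+4T\sum_{j<J}\frac{B_j}{2^j}
=O\Big(\frac{\Lambda^2H}{\epsilon^2}\Big(1+\frac T{2^J}\Big)+T\Big(1+\frac{\Lambda^2}{C^2}2^J+\frac{\sigma^2}{\epsilon^2}\Big)\Big).$$
Substituting $T=O(C\Delta/\epsilon^2)$ and $C\sqrt H/\epsilon\le2^J\le1+2C\sqrt H/\epsilon$ proves the claim. ∎

## B Omitted Proofs from Section 3

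We take $H=1$ until Section B.5. The letter $K$ denotes absolute constants that may change between lines. We use small absolute constants $\gamma$ and $\theta$, fixed below, and a force $0<\tau\le\gamma$. The constants $K$ do not depend on these three numbers. Norms of derivatives are operator norms.

### B.1 The Construction

Let $n=\lfloor d/3\rfloor$ and $\mu=\tau d/n\le4\tau$. Given a number of stages $L\ge1$, put
$$N=\Big\lfloor\frac{\gamma^2}{12800\,\tau^2}\Big\rfloor,\qquad\ell=\lceil3\log(20L^2N)\rceil.$$
We assume that $\tau$ is small enough for $N\ge2$, and that $d$ is large enough for $N\le n$ and $L\ell\le d/3$. The variables are $w=(y,q)\in\mathbb R^n\times\mathbb R^n$ and $m=(m_1,\dots,m_L)\in(\mathbb R^\ell)^L$. The function will ignore the remaining coordinates.

**Random data.** Independently for each stage $k$, draw uniform unit vectors $u_k\in\mathbb R^n$ and $v_k\in\mathbb R^\ell$. Also draw $n\times n$ matrices $Z_{k,1},\dots,Z_{k,n}$ with independent standard Gaussian entries. Set
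$$G_{k,a}=\frac{Z_{k,a}+Z_{k,a}^\top}{2\sqrt n},\qquad M_{k,a}=\gamma G_{k,a}-\mu\,u_{k,a}I,\qquad p_k(w)=\sum_{a=1}^ny_a\,q^\top M_{k,a}q.$$

**Gates.** Define
$$b_k=\big(1-4\|m_k-v_k\|^2\big)_+^4,\qquad\omega_k=\frac1{1+\|m_k-v_k\|^2},\qquad\Gamma_k=(1-b_k)\prod_{j<k}b_j.$$
These functions are $\mathcal C^3$. The $\Gamma_k$ are nonnegative and sum to at most one. Writing $b_k=x^4$ with $x\in[0,1]$, we have $\|\nabla b_k\|^2=256(1-x)x^6$. Consequently,
$$\|\nabla b_k\|^2\le256(1-b_k),\qquad
\|\nabla b_k\|^2\ge\begin{cases}22(1-b_k)&\text{if }b_k\ge1/2,\\ 40\,b_k^2&\text{if }b_k\le1/2.\end{cases}\tag{5}$$

**Fixed functions.** We use three smooth functions.

- The step $\psi:\mathbb R\to[0,1]$ is nondecreasing. It equals zero on $(-\infty,1/2]$ and one on $[3/4,\infty)$.
- The cutoff $\zeta(w)\in[0,1]$ is a fixed function of $\|w\|$. It equals one for $\|w\|\le6$ and zero for $\|w\|\ge7$.
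- The wall is $h(x)=\chi(\|x\|)$, where $\chi$ is the convolution of $\frac12(r-3)_+^2$ with a smooth even probability density supported on $[-1/2,1/2]$.

The wall is convex, vanishes for $\|x\|\le5/2$, and has bounded second and third derivatives. Moreover, $\chi(r)\ge\frac12(r-3)_+^2$ and $(r-3)_+\le\chi'(r)\le r$ for $r\ge0$. In particular, $\|\nabla h(x)-x\|\le3$.

**The two instances.** The *chain instance* has $\lambda=\tau$ and is given by
$$f=\frac12\|q\|^2+\frac\lambda2\|y\|^2+h(y)+R+\tau\sum_{j=1}^L\big(h(m_j)-11b_j\big),\tag{6}$$
$$R=\zeta(w)\sum_{k=1}^L\Gamma_k\big[p_k(w)-\tau\,\psi(\langle u_k,y\rangle)\,\omega_k\big].$$
The *one-stage instance* has $L=1$ and any $\lambda\in[\tau,1]$. It omits the last sum in (6) and uses $R=\zeta p_1$. In the formulas below, read $\Gamma_1=1$ and $\psi=0$ for this instance, and omit the sums over $j$.

Call the random data *good* if, for every $k$ and all $y,q,q'$,
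$$\Big|\sum_ay_a\,q^\top G_{k,a}q'\Big|\le10\|y\|\|q\|\|q'\|\quad\text{and}\quad\big\|(\operatorname{Tr}G_{k,a})_a\big\|\le2\sqrt n.$$
The data are good with probability at least $1-2Le^{-n/2}$. For the first condition, take a $1/6$-net of the sphere with at most $13^n$ points. The norm of the trilinear form $Z_k/\sqrt n$ is at most twice its maximum over triples from the net. That maximum exceeds $5$ with probability at most $2\cdot13^{3n}e^{-25n/2}\le e^{-n/2}$. For the second condition, the vector of traces is a standard Gaussian in $\mathbb R^n$.

For good data, the trilinear form defined by $(M_{k,a})_a$ has norm at most $14\gamma$.

### B.2 Smoothness

**Lemma B.1.** *For $0\le r\le3$ and any $\mathcal C^3$ functions $\phi_k$, at every point,*
$$\Big\|\nabla^r\sum_k\Gamma_k\phi_k\Big\|\le K\max_k\max_{s\le r}\|\nabla^s\phi_k\|.$$

*Proof.* By the Leibniz rule and polarization, it suffices to show that $\sum_k|\partial_e^r\Gamma_k|\le K$ for each unit direction $e=(e_1,\dots,e_L)$. Equivalently, we bound the derivatives along $e$ of $\Phi=\sum_ks_k\Gamma_k$, for arbitrary constants $|s_k|\le1$.

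The function $\Phi$ is affine in each $b_j$. Its partial derivative in $b_j$ is $\prod_{i<j}b_i$ times a factor of magnitude at most two that depends only on $b_{j+1},\dots,b_L$. Thus, for a nonempty index set $I$,
$$|\partial_I\Phi|\le2\pi_I,\qquad\text{where }\pi_I=\prod_{i<\max I,\ i\notin I}b_i.$$
Consider independent trials with success probabilities $b_i$. Then $\pi_I\prod_{i\in I}(1-b_i)$ is the probability that the first $|I|$ failures occur at $I$. Since $\pi_I^2\le\pi_I$, Cauchy–Schwarz gives, for each $r\ge1$,
$$\sum_{|I|=r}\pi_I\prod_{i\in I}\sqrt{1-b_i}\,\|e_i\|\le1.\tag{7}$$

Along $e$, we have $|b_i'|\le16\sqrt{1-b_i}\,\|e_i\|$ by (5), and $|b_i''|,|b_i'''|\le K\|e_i\|^2$. The chain rule produces three kinds of terms.

- Terms containing only first derivatives of the $b_i$ are bounded by (7).
- The sums $\sum_i\partial_i\Phi\,b_i''$ and $\sum_i\partial_i\Phi\,b_i'''$ are at most $K\sum_i\|e_i\|^2=K$ in magnitude.
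- The remaining term is $3\sum_{i\ne j}\partial_{\{i,j\}}\Phi\,b_i''b_j'$. Fix $i$ and use $\pi_{\{i,j\}}\le\prod_{l<j,\,l\ne i}b_l$. Applying (7) with $r=1$ to the sequence with index $i$ removed bounds the sum over $j$ by $K\|e_i\|^2$. Now sum over $i$. ∎

From now through Section B.3, assume that the data are good. Lemma B.1 shows that $R$ and its first three derivatives are bounded by $K\gamma$. Fix $\gamma\le1/224$ small enough that
$$|R|\le\tfrac14,\qquad\|\nabla R\|\le\tfrac14.$$
The last sum in (6) is separable across blocks. Hence there is an absolute constant $K_0$ such that, everywhere,
$$\|\nabla^2f\|\le K_0,\qquad\|\nabla^3f\|\le K_0.\tag{8}$$

### B.3 Stationary Points of the Perturbed Loss

Define the *core* by $\|y\|\le4$ and $\|q\|\le1$, with $m$ unrestricted. Let $\bar h(y)=\mathbb E\,h(y+U_y)$, which is convex and nonnegative. Put
$$P_k=\langle u_k,y\rangle+\psi(\langle u_k,y\rangle)\,\omega_k,$$
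$$V(y,m)=\bar h(y)+\frac\lambda2\|y\|^2-\tau\sum_k\Gamma_kP_k+\tau\sum_j\big(h(m_j)-11b_j\big),$$
$$F_0=\frac12\|q\|^2+\sum_k\Gamma_kp_k+V,\qquad a_0=\frac{(1+\lambda)n}{2d}.$$

**Lemma B.2.** *Let $\delta=K_\xi'\sqrt{L\ell/d}$, for a suitable constant $K_\xi'$ depending only on the law of $\xi$. In the core,*
$$|F-F_0-a_0|\le\delta,\qquad\|\nabla F-\nabla F_0\|\le\delta.$$
*Moreover, $\bar h(y)\le\delta$ whenever $\|y\|\le1$.*

*Proof.* We make three approximations.

First, drop the perturbation $U_m$. It is centered and independent of $U_w$, and $\mathbb E\|U_m\|^2=L\ell/d$. By (8), dropping it changes the expected value by at most $K_0L\ell/d$, and the expected gradient by at most $K_0\sqrt{L\ell/d}$.

Second, replace $\zeta$ by one. We have $\mathbb E\|U_w\|^2\le2/3$ and $\operatorname{Var}\|U_w\|^2\le\nu/d$, so $\Pr[\|U_w\|>1]\le9\nu/d$. If $\|U_w\|\le1$, then $\zeta=1$ near $w+U_w$. Otherwise, by Lemma B.1, the replacement changes the value and gradient by at most $K(1+\|U_w\|)^3$. Since $\mathbb E\|U_w\|^6\le\mathbb E\xi^6$, Cauchy–Schwarz bounds the expected change by a constant depending on $\xi$ times $d^{-1/2}$. The same estimate bounds $\bar h(y)$ for $\|y\|\le1$, because then $h(y+U_y)=0$ whenever $\|U_w\|\le1$.

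Third, evaluate the remaining expectation. The two quadratic terms contribute the constant $a_0$. By (3) and the choice of $\mu$,
$$\mathbb E\,p_k(w+U_w)=p_k(w)-\tau\langle u_k,y\rangle+\frac\gamma d\sum_ay_a\operatorname{Tr}G_{k,a}.$$
In the core, the last term and its gradient are at most $K/\sqrt d$. Also, $\mathbb E|\langle u_k,U_y\rangle|\le d^{-1/2}$, so smoothing changes $\psi(\langle u_k,y\rangle)$ and its gradient by at most $K/\sqrt d$. By Lemma B.1, these bounds survive the gated sum over $k$. ∎

From now on, take $d$ large enough that $\delta\le\theta^2\tau^2$.

**Lemma B.3.** *For sufficiently small $\theta$, the following hold.*

*(a) If $\|\nabla F(W)\|\le\theta\tau$, then $W$ is in the core and $\|\nabla V(y,m)\|\le3\theta\tau$.*

*(b) The gap $F(0)-\inf F$ is at most $17\tau L$ for the chain instance, and at most $\tau^2/\lambda$ for the one-stage instance.*

*Proof.* (a) The bounds on $\nabla R$ and $\nabla h$ give
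$$\|\nabla_qF\|\ge\|q\|-\tfrac14,\qquad\|\nabla_yF\|\ge\|y\|-3-\tfrac14.$$
So $\|\nabla F\|\ge3/4$ outside the core. Inside the core,
$$|p_k|\le\tfrac14\|q\|^2,\qquad\|\nabla_yp_k\|\le\|q\|^2,\qquad\|\nabla_qp_k\|\le\tfrac12\|q\|.\tag{9}$$
Lemma B.2 gives $\|\nabla F_0\|\le2\theta\tau$. Its $q$-component and (9) imply $\|q\|\le4\theta\tau$. By (9) and Lemma B.1, the gradient of $\sum_k\Gamma_kp_k$ in $(y,m)$ is at most $K\|q\|^2\le\theta\tau$. This proves (a).

(b) Since $b_j(0)=0$ and $\psi(0)=0$, we have $F(0)-a_0\le\bar h(0)+\delta\le2\delta$. In the core, (9) gives $F-a_0\ge V-\delta$. There, $V\ge-\tau(5+11L)$ for the chain instance, and $V\ge-\tau^2/(2\lambda)$ for the one-stage instance.

Outside the core, $\frac12\|q\|^2+h(y)\ge1/2$. Jensen's inequality and $|R|\le1/4$ then give $F-a_0\ge1/4-11\tau L$ for the chain instance, and $F-a_0\ge1/4$ for the one-stage instance. Both claims follow from $\delta\le\theta^2\tau^2$ and $\lambda\le1$. ∎

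**Lemma B.4.** *For a sufficiently small absolute constant $\theta$, suppose that $\|\nabla F(W)\|\le\theta\tau$.*

*(a) In the chain instance, $b_k>1/2$ for every $k$.*

*(b) In the one-stage instance, $y\ne0$ and $\langle u_1,y/\|y\|\rangle\ge1/2$.*

*Proof.* By Lemma B.3, $W$ is in the core and $\|\nabla V\|\le3\theta\tau$.

(a) Suppose that the claim fails, and let $k$ be the first index with $b_k\le1/2$.

*Step 1: gate $k$ is almost fully open.* For $m_j\ne v_j$, put $e_j=(m_j-v_j)/\|m_j-v_j\|$. Let $\Phi=\sum_i\Gamma_iP_i$, viewed as a function of the $b_j$ with the $P_i$ held fixed. Since $|P_i|\le5$, we have $|\partial_j\Phi|\le10$. Both $\nabla b_j$ and $\nabla\omega_j$ point along $-e_j$. Therefore
$$\frac1\tau\langle\nabla_{m_j}V,e_j\rangle=\langle\nabla h(m_j),e_j\rangle+(11+\partial_j\Phi)\|\nabla b_j\|+\Gamma_j\,\psi(\langle u_j,y\rangle)\,\|\nabla\omega_j\|.\tag{10}$$
All three terms are nonnegative. For the first, this holds because $h$ is convex and is minimized at $v_j$. Since $\nabla b_j=0$ when $m_j=v_j$, we obtain $\sum_j\|\nabla b_j\|^2\le9\theta^2$. Now (5) gives
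$$1-\Gamma_k\le\sum_{j<k}(1-b_j)+b_k\le\frac{9\theta^2}{22}+\frac{3\theta}{\sqrt{40}}\le\theta.$$

*Step 2: $y$ is close to $u_k$.* Write $t=\langle u_k,y\rangle$. By Step 1, the vector $\nabla_yV/\tau$ is within $K\theta$ of
$$\nabla\bar h(y)/\tau+(y-u_k)-\psi'(t)\,\omega_k\,u_k.$$
Take the inner product with $y-u_k$, whose norm is at most five. Convexity gives $\langle\nabla\bar h(y),y-u_k\rangle\ge-\bar h(u_k)\ge-\delta$. The last term contributes $\psi'(t)\omega_k(1-t)\ge0$. Hence $\|y-u_k\|^2\le K\theta$. For small $\theta$, this implies $t\ge3/4$ and $\psi(t)=1$.

*Step 3: block $k$ has a large gradient.* Let $r=\|m_k-v_k\|$. Since $b_k\le1/2$, we have $r\ge1/6$. If $r\le5$, the third term of (10) is at least
$$\frac12\cdot\frac{2r}{(1+r^2)^2}\ge\frac1{140}.$$
If $r>5$, then $\|m_k\|>4$, and the first term is at least
$$\chi'(\|m_k\|)\,\frac{\|m_k\|-1}{\|m_k\|+1}\ge\frac35.$$
Either case contradicts $\|\nabla V\|\le3\theta\tau$ once $3\theta<1/140$.

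(b) Put $y^*=\tau u_1/\lambda$, so that $\|y^*\|\le1$ and $\nabla V=\nabla\bar h(y)+\lambda(y-y^*)$. Taking the inner product with $y-y^*$ gives
$$\lambda\|y-y^*\|^2-\delta\le3\theta\tau\|y-y^*\|.$$
For $x=\|y-y^*\|/\|y^*\|$, this yields $x^2-\theta^2\le3\theta x$, so $x\le4\theta$. The claim follows for small $\theta$. ∎

### B.4 The Information in the Queries

We use the standard bound $\Pr[\langle u,e\rangle\ge t]\le e^{-nt^2/2}$ for $t\ge0$, where $u$ is uniform on the unit sphere of $\mathbb R^n$ and $e$ is a fixed unit vector. In this section we do not condition on good data.

**Lemma B.5.** *Consider the data of one stage, with the stage index omitted. An algorithm makes at most $N$ adaptive queries $q\mapsto(M_aq)_{a\le n}$ and lists at most $N$ vectors of norm at most seven. The probability that some listed vector $y$ has $\langle u,y\rangle\ge1/2$ is at most $\sqrt N e^{-n/1600}$.*

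*Proof.* Fix the algorithm's randomness. By linearity and padding, we may assume that it makes exactly $N$ queries $q_1,\dots,q_N$ and that they are orthonormal.

Condition on $u$ and on the first $t-1$ answers. The components of $M_aq_t$ along earlier queries are already known, because $M_a$ is symmetric. By orthogonal invariance, the compression of $G_a$ to the complement of the earlier queries retains its original Gaussian law. Hence
$$x_t=(q_t^\top M_aq_t)_a\sim\mathcal N\Big(-\mu u,\ \frac{\gamma^2}nI\Big).$$
The remaining components are independent centered Gaussians whose law does not depend on $u$.

Let $\Pr_0$ be the experiment in which $\mu$ is replaced by zero and $u$ is still uniform. The likelihood ratio of the true experiment with respect to $\Pr_0$ is
$$\mathcal L=\prod_{t=1}^N\exp\Big(-\frac{n\mu}{\gamma^2}\langle u,x_t\rangle-\frac{n\mu^2}{2\gamma^2}\Big).$$
Our choice of $N$ gives $\mathbb E_0\mathcal L^2=\exp(Nn\mu^2/\gamma^2)\le e^{n/800}$.

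Under $\Pr_0$, the list is independent of $u$. The event in the lemma therefore has $\Pr_0$-probability at most $Ne^{-n/392}$. By Cauchy–Schwarz, its true probability is at most $(Ne^{n/800-n/392})^{1/2}\le\sqrt Ne^{-n/1600}$. ∎

**Lemma B.6.** *Suppose that an algorithm makes fewer than $LN$ exact queries to the chain instance. Then its output has $b_L>0$ with probability at most $1/20+L\sqrt Ne^{-n/1600}$.*

*Proof.* Pad the run and count the output as query number $LN$. Divide the queries into $L$ consecutive phases of length $N$.

Consider a modified run in which phase $k$ is answered using a function $f^{(k)}$. This function is obtained from (6) by setting $b_j=0$ for all $j\ge k$ and deleting the term $\psi(\langle u_k,y\rangle)\omega_k$. Its value and gradient at a query can be computed from the data of stages $1,\dots,k-1$ and the products $(M_{k,a}q)_a$. It depends neither on $v_k$ nor on any later stage.

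Call a query in phase $k$ *lucky* if one of the following holds:

1. $\|m_j-v_j\|\le1/2$ for some $j\ge k$.
2. $\|y\|\le7$ and $\langle u_k,y\rangle\ge1/2$.

Near a query that is not lucky, $f=f^{(k)}$. If the modified run has no lucky query, it therefore coincides with the true run, and the output has $b_L=0$.

In the modified run, a query in phase $k$ is independent of $v_j$ for every $j\ge k$. The inequality $\|m_j-v_j\|\le1/2$ requires $\langle v_j,m_j/\|m_j\|\rangle\ge\sqrt3/2$. So the first kind of luck occurs with total probability at most $L^2Ne^{-3\ell/8}\le1/20$.

For the second kind, condition on the data of the stages before $k$. These determine the answers in all earlier phases and are independent of stage $k$. Lemma B.5 then applies to phase $k$. A union bound over the phases completes the proof. ∎

### B.5 Proof of Theorem 3.1

Given the parameters of the theorem, set
$$\tau=\frac{2K_0\epsilon}{\theta\Lambda\sqrt H},\qquad\Delta'=\frac{K_0\Delta}{\Lambda H}.$$
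For small $c$, the assumption on $\epsilon$ ensures that $\tau\le\gamma$, $N\ge2$, and $\tau^2\le\Delta'$. Moreover, $N\asymp\tau^{-2}$ and
$$Q\asymp\Delta'\tau^{-3}+\tau^{-2}.$$

If $\Delta'\ge17\tau$, use the chain instance with $L=\lfloor\Delta'/(17\tau)\rfloor$. Otherwise, use the one-stage instance with $\lambda=\max\{\tau,\tau^2/\Delta'\}$. In both cases $LN\asymp Q$, and Lemma B.3 gives a gap of at most $\Delta'$ for good data.

We have $L\ell\tau^{-4}\le KQ^3$, where we may now absorb the fixed constants $\gamma$ and $\theta$ into $K$. Thus $d\ge K_\xi Q^3$ meets all earlier requirements on the dimension. It also makes both $2Le^{-n/2}$ and $L\sqrt Ne^{-n/1600}$ at most $1/20$.

For small $c$, the algorithm makes fewer than $LN$ queries. For the chain instance, apply Lemmas B.4(a) and B.6. For the one-stage instance, each query can be answered from $(M_{1,a}q)_a$, so apply Lemmas B.4(b) and B.5 to the direction of the output $y$. In either case,
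$$\Pr\big[\text{the data are good and }\|\nabla F(\hat W)\|\le\theta\tau\big]\le\tfrac1{10}.$$
Good data have probability at least $19/20$. By averaging, there is a fixed good instance on which $\|\nabla F(\hat W)\|>\theta\tau$ with probability at least $3/4$.

Finally, rescale the instance to
$$\tilde f(W)=\frac{\Lambda H}{K_0}\,f\Big(\frac W{\sqrt H}\Big).$$
Queries to $\tilde f$ and to $f$ simulate each other. By (8), the gradient of $\tilde f$ is $\Lambda$-Lipschitz and its Hessian is $(\Lambda/\sqrt H)$-Lipschitz. These constants are at most $C$ and $\rho$, respectively. With $\mathbb E\|U\|^2=H$, the perturbed loss of $\tilde f$ is the same rescaling of $F$. Its gap is at most $\Delta$, and the gradient threshold $\theta\tau$ becomes $2\epsilon$. ∎

### B.6 Proof of Corollary 3.2

Proposition 2.1 gives both upper bounds. In part (b), the assumption on $\epsilon$ makes $C\Delta/\epsilon^2$ at most $\Lambda^2\Delta\sqrt H/\epsilon^3$. It also places us in the range of Theorem 3.1, which gives the lower bound.

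For part (a), we use two published results on the unperturbed problem. Consider losses $f_0$ with a $C$-Lipschitz gradient and $f_0(0)-\inf f_0\le\Delta$, and let $\epsilon\le c\sqrt{C\Delta}$. In a sufficiently large dimension $d_0$, any randomized algorithm that guarantees $\mathbb E\|\nabla f_0(\hat x)\|\le\epsilon$ needs:

- $\Omega(C\Delta/\epsilon^2)$ exact queries (Carmon et al., 2020);
- $\Omega(C\Delta\sigma^2/\epsilon^4)$ queries for some unbiased gradient oracle with variance at most $\sigma^2$ (Arjevani et al., 2023).

Apply these results with gap $\Delta/2$ and accuracy $2\epsilon$. Extend $f_0$ to $\mathbb R^d$ by letting it ignore all but the first $d_0$ coordinates. Then
$$\|\nabla F-\nabla f_0\|\le C\sqrt{Hd_0/d},\qquad F(0)-\inf F\le\frac\Delta2+\frac{CHd_0}{2d}.$$
For large $d$, the extension is admissible, and an algorithm for $F$ gives an algorithm for $f_0$. This proves the lower bound for the first two terms.

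If $\epsilon/(C\sqrt H)$ is at most the constant of Theorem 3.1, that theorem supplies the other two terms. Otherwise, both are $O(C\Delta/\epsilon^2)$. The maximum of the four terms is at least a quarter of their sum, which completes the proof. ∎
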